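# Sharp testable implications of no-interaction assumptions in instrumental variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Tchetgen Tchetgen (2018) showed that an instrumental variable identifies the average treatment effect under either of two assumptions. Unmeasured confounders must not modify the additive effect of the instrument on the treatment, or must not modify that of the treatment on the outcome. These assumptions were presented as placing no constraint on the data. We show that, combined with the instrumental variable assumptions, both can be refuted, and we determine exactly which observed laws each allows. The first is empirically strictly stronger than monotonicity. The second is refutable even for an unbounded outcome, where it amounts to a weighted form of Pearl's instrumental inequality. More generally, we find the sharp identified set for the whole distribution of the latent instrument effect, with no sign restriction. This set shows how weak the instrument must become in any covariate adjustment that rescues the first assumption without reversing the instrument's direction. For binary outcomes we also give variation independent parameterizations of both models.

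## 1 Introduction

When a treatment and an outcome share unmeasured causes, an instrumental variable (IV) generally yields only bounds on the average treatment effect (ATE). A point estimate requires a further assumption, and an analyst choosing among such assumptions needs to know which of them the data could contradict. For monotonicity, which identifies the effect among compliers, the answer is known exactly (Balke and Pearl, 1997; Kitagawa, 2015).

Wang and Tchetgen Tchetgen (2018), henceforth WT, proposed two no-interaction assumptions, A5.a and A5.b. Either one makes the conditional Wald ratio equal to the conditional ATE. Their approach has been extended to treatment regimes, hazard ratios and continuous treatments (Cui and Tchetgen Tchetgen, 2021; Wang et al., 2023; Chen et al., 2026).

Proposition 1(ii) of WT states that the no-interaction assumption has no testable implications, and their Discussion counts this in its favour. The proof observes that the assumption holds when the unmeasured variable $U$ is independent of everything else. That settles the matter for A5 in isolation. Identification, however, requires the *same* $U$ to account for all confounding. This raises the question studied here: **which observed laws admit a single confounder that satisfies both the IV assumptions and a no-interaction assumption?**

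Table 1 shows that some do not. Its law is compatible with monotonicity, and its Wald ratio of 0.4 lies within the sharp bounds on the ATE. Yet no confounder of any dimension makes A5.a or A5.b true.

**Table 1.** A law of treatment $D$ and outcome $Y$ given instrument $Z$ that refutes both assumptions.

| | $D=1,Y=1$ | $D=1,Y=0$ | $D=0,Y=1$ | $D=0,Y=0$ |
|---|---|---|---|---|
| $Z=0$ | 0.05 | 0.20 | 0.25 | 0.50 |
| $Z=1$ | 0.45 | 0.30 | 0.05 | 0.20 |

Earlier work on falsification concerns the IV model itself or restrictions on compliance types (Pearl, 1995; Kitagawa, 2015, 2021; Miranda, 2026). Small et al. (2017) study stochastic monotonicity, which A5.a implies up to the labelling of the instrument. It is also understood that an identifying assumption fails if the Wald ratio falls outside the possible range of its target; see de Chaisemartin (2017) and the review by Swanson et al. (2018). Table 1 passes these checks. We are not aware of an exact characterization for either of WT's assumptions.

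We give one for each, allowing an arbitrary outcome range, and we also treat two later weakenings. Our most general result describes every possible distribution of the latent instrument effect. It has the instrumental inequality, the monotonicity inequalities and the characterization of A5.a as special cases.

Section 2 sets up the model. Section 3 gives the testable implications, and Section 4 quantifies the interaction that the data require. Section 5 treats parameterization and testing, Section 6 contains two illustrations, and Section 7 concludes. Proofs are collected in the Appendix.

## 2 Framework and notation

The instrument $Z$ and treatment $D$ are binary, and both values of $Z$ have positive probability. The potential outcomes $Y(0),Y(1)$ are integrable and take values in a known closed set $\mathcal Y\subseteq\mathbb R$. The confounder $U$ takes values in a standard Borel space. No assumption links different values of the measured covariates $X$, so we work within one stratum and suppress $X$ until Section 5.

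WT's IV model has four parts:

- **A1.** $Z$ affects $Y$ only through $D$, and $Y=Y(D)$.
- **A2.** $Z$ is independent of $U$.
- **A3.** $\delta^D=E(D\mid Z=1)-E(D\mid Z=0)\neq0$.
- **A4.** $Y(d)$ is independent of $(D,Z)$ given $U$.

Write $\pi_z=P(D=1\mid Z=z,U)$, and let $F_d^U$ be the law of $Y(d)$ given $U$. The two latent effects are
$$c=\pi_1-\pi_0,\qquad \tau=E\{Y(1)-Y(0)\mid U\}.$$
The no-interaction assumptions are as follows:

- **A5.a.** $c$ is constant.
- **A5.b.** $\tau$ is constant.

The observed law $P$ is described by the measures $P_{dz}(B)=P(D=d,Y\in B\mid Z=z)$. For a binary outcome we put $p_{dz}(y)=P_{dz}(\{y\})$. We write $\|\cdot\|$ for total mass, $\wedge$ and $\vee$ for the minimum and maximum of measures, and $x^\pm=\max(\pm x,0)$.

Let $a_1=\min(\pi_0,\pi_1)$ and $a_0=1-\max(\pi_0,\pi_1)$, so that $a_0+a_1=1-|c|$. Then A1, A2 and A4 give
$$P_{dd}=E\{(a_d+c^+)F_d^U\},\qquad P_{d,1-d}=E\{(a_d+c^-)F_d^U\}.\tag{1}$$
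Conversely, any $(U,\pi_0,\pi_1,F_0^U,F_1^U)$ satisfying (1) defines an IV model that generates $P$. We call it a *representation* of $P$.

In every representation, the Wald ratio $\delta=\{E(Y\mid Z=1)-E(Y\mid Z=0)\}/\delta^D$ satisfies WT's identity
$$\delta=E(\tau)+\operatorname{cov}(c,\tau)/\delta^D.\tag{2}$$
Thus $\delta$ is the ATE exactly when $c$ and $\tau$ are uncorrelated, the condition used by Cui and Tchetgen Tchetgen (2021). Between that condition and A5 lies independence of $c$ and $\tau$. This is the form taken here by the no simultaneous heterogeneity assumption of Hartwig et al. (2023).

Let $\mathcal L_{\rm iv}$ be the set of laws that have a representation. Let $\mathcal L_a$, $\mathcal L_b$, $\mathcal L_{\rm ind}$ and $\mathcal L_{\rm cov}$ be the sets with a representation satisfying A5.a, A5.b, independence and zero covariance, respectively. Let $\mathcal L_{\rm mon}$ be the set compatible with monotonicity.

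Unless stated otherwise, we label $Z$ so that $b=\delta^D>0$. Then $\|P_{dd}\|-\|P_{d,1-d}\|=b$ for both values of $d$. The known characterizations (Pearl, 1995; Balke and Pearl, 1997; Kitagawa, 2015, 2021) are
$$P\in\mathcal L_{\rm iv}\iff \max_d\|P_{d0}\vee P_{d1}\|\le1,\qquad\quad P\in\mathcal L_{\rm mon}\iff P_{d,1-d}\le P_{dd}\ \ (d=0,1).$$

## 3 Testable implications of the no-interaction assumptions

### 3.1 No modification of the instrument effect

**Theorem 1.** $P\in\mathcal L_a$ if and only if
$$P_{d,1-d}\le(1-b)\,P_{dd},\qquad d=0,1.\tag{3}$$
In that case $P$ has a representation with binary $U$, in which $D=Z$ with probability $b$ and $D=U$ otherwise.

These are the monotonicity inequalities tightened by the factor $1-b$. So although A5.a does not exclude defiers, every law that refutes monotonicity also refutes A5.a. Table 1 violates (3) because $0.20>0.5\times0.30$.

Under A5.a the law of $Y(d)$ is identified as $F_d=(P_{dd}-P_{d,1-d})/b$ (Wang et al., 2023). Condition (3) is equivalent to $P_{dz}\le F_d$ for all $d$ and $z$. The identified law of each potential outcome must dominate the part of it that is observed.

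### 3.2 No modification of the treatment effect

Let $I$ be the set of $r$ such that both $r$ and $r+\delta$ lie in the convex hull of $\mathcal Y$. Put $\mathcal C=\{(0,0)\}\cup\{(w,wr):w>0,\ r\in I\}$, and define
$$T_d(A)=\Big(\|A\|,\int(y-\delta d)\,A(dy)\Big),\qquad K_d=\mathcal C\cap\{T_d(A):0\le A\le P_{d0}\wedge P_{d1}\}.$$
The sets $K_0$ and $K_1$ are convex subsets of the plane, determined by $P$.

**Theorem 2.**

(i) If $\mathcal Y=\{0,1\}$, then $P\in\mathcal L_b$ if and only if, almost surely,
$$-P(Y\ne D\mid D,Z)\le\delta\le P(Y=D\mid D,Z).\tag{4}$$

(ii) If $\mathcal Y=\mathbb R$, then $P\in\mathcal L_b$ if and only if, for every affine function $\ell$,
$$\begin{aligned}&\int\ell(y-\delta)^+\,d(P_{10}\vee P_{11})+\int\ell(y)^-\,d(P_{00}\vee P_{01})\\&\qquad\le E\{\ell(Y-\delta D)^+\mid Z=1\}+E\{\ell(Y-\delta D)^-\mid Z=0\}.\end{aligned}\tag{5}$$

(iii) For any $\mathcal Y$, $P\in\mathcal L_b$ if and only if $T_1(P_{10})-T_0(P_{01})\in\{k_1-k_0:k_1\in K_1,\ k_0\in K_0\}$.

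Condition (4) places the Wald ratio within the no-assumption bounds of Manski (1990) separately in each $(D,Z)$ cell. Table 1 violates it because $P(Y=1\mid D=1,Z=0)=0.2<0.4$.

Part (ii) shows that refutability does not depend on a bounded outcome. The choices $\ell=\pm1$ give Pearl's inequality, and the choices $\ell(r)=\pm(r-s)$, for real $s$, give all the remaining constraints.

**Remark 1.** Both assumptions can also be characterized when the instrument has finitely many levels. The proof of Theorem 2(i) applies unchanged once we add the condition that $E(Y-\delta D\mid Z)$ is constant. Under A5.a, each $\pi_z$ is a fixed convex combination of its values at the levels with the lowest and highest treatment rates. The sharp conditions are therefore (3) for that pair of levels, together with the same convex combination holding for every $P_{dz}$.

### 3.3 Weaker assumptions

**Theorem 3.**

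(i) If $\mathcal Y=\mathbb R$, then
$$\mathcal L_a\subsetneq\mathcal L_{\rm mon}\subsetneq\mathcal L_b=\mathcal L_{\rm ind}\subsetneq\mathcal L_{\rm cov}.$$
Moreover, $\mathcal L_{\rm cov}$ contains every law in $\mathcal L_{\rm iv}$ with $\|P_{10}\|\ne\|P_{01}\|$.

(ii) Let $\mathcal Y=\{0,1\}$, label $Y$ so that $\delta\ge0$, and put $u=\{p_{10}(0)-p_{11}(0)\}^+$ and $v=\{p_{01}(1)-p_{00}(1)\}^+$. Then $P\in\mathcal L_{\rm ind}$ if and only if
$$\delta\le1-\max_zp_{1z}(0)-\max_zp_{0z}(1)\tag{6}$$
and
$$\delta u+v\le(1-\delta)p_{10}(1),\qquad u+\delta v\le(1-\delta)p_{01}(0).\tag{7}$$

For an unrestricted outcome, weakening A5.b to independence therefore admits no new observed law. For a binary outcome it does, since Table 1 satisfies (6) and (7).

Condition (6) is necessary whenever $\delta$ is the ATE, and $u=v=0$ on $\mathcal L_{\rm mon}$. Hence independence and zero covariance have the same implications among binary laws compatible with monotonicity.

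The next result measures the size of the binary models.

**Proposition 1.** Draw the two conditional laws of binary $(D,Y)$ given $Z$ independently and uniformly from the simplex. Allowing either sign of $\delta^D$, the models have these probabilities:

| $\mathcal L_{\rm iv}$ | $\mathcal L_{\rm mon}$ | $\mathcal L_b$ | $\mathcal L_a$ |
|---|---|---|---|
| $4/5$ | $1/5$ | $3/20$ | $1/25$ |

Since $3/20+1/25<1/5$, the assumption "A5.a or A5.b" excludes more than three quarters of the binary IV model by volume. That is more than monotonicity excludes.

## 4 The amount of unmeasured interaction

### 4.1 The distribution of the instrument effect

Theorem 1 says when the distribution of $c$ can be a point mass. We now find all the distributions it can have. For $k\in[0,1]$ define the observable curves
$$H_d^+(k)=\big\|\{P_{d,1-d}-(1-k)P_{dd}\}^+\big\|,\qquad H_d^-(k)=\big\|\{P_{dd}-(1-k)P_{d,1-d}\}^+\big\|.$$
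Given a probability law $\nu$ on $[-1,1]$, let $\nu_+$ be its restriction to $[0,1]$. Let $\nu_-$ be the image under $c\mapsto-c$ of its restriction to $[-1,0)$. Put $t_\pm=\int c\,d\nu_\pm$.

**Theorem 4.** The law $\nu$ is the distribution of $c$ in some representation of $P$ if and only if $t_+-t_-=b$ and there are four numbers $e_d^\pm\ge0$ with
$$e_d^++e_d^-=\|P_{d,1-d}\|-t_-,\qquad e_0^\pm+e_1^\pm=\int(1-c)\,d\nu_\pm,\tag{8}$$
such that, for both signs and all $k\in[0,1]$,
$$\int(k-c)^+\,d\nu_\pm\ \ge\ \sum_{d=0}^1\big\{H_d^\pm(k)-t_\mp-k\,e_d^\mp\big\}^+.\tag{9}$$

Equations (8) fix the margins of a $2\times2$ table, so only one auxiliary number is free. The conditions can be written as linear constraints on $(\nu,e)$. Sharp bounds on quantities such as $\operatorname{var}(c)$ are therefore values of linear programs.

Taking $\nu$ on $\{-1,0,1\}$ recovers the instrumental inequality. Taking it on $\{0,1\}$ recovers the monotonicity inequalities, and taking a point mass recovers (3).

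The description simplifies when the instrument never acts in the reverse direction. Write $H=H_0^++H_1^+$.

**Corollary 1.** Let $P\in\mathcal L_{\rm mon}$. There is a law $\nu^*$ on $[0,1]$, with mean $b$, defined by
$$\int(k-c)^+\,d\nu^*=\max\{H(k),\,k-b\},\qquad 0\le k\le 1.$$
A law $\nu$ on $[0,1]$ is a possible distribution of $c$ if and only if $\int\phi\,d\nu\ge\int\phi\,d\nu^*$ for every convex $\phi$.

Among models with $c\ge0$, the data thus determine one least heterogeneous distribution of instrument effects. For Table 1, $\nu^*$ puts mass 0.3 at $1/3$ and mass 0.7 at $4/7$.

### 4.2 Collecting more covariates

WT recommend measuring further covariates in the hope of removing residual effect modification. Call an additional covariate $W$ a *repair* if it is independent of $Z$, assumptions A1–A4 and A5.a hold given $W$, and the conditional first stage $\delta^D(W)$ is positive.

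For any repair, $(W,U)$ gives a representation of $P$ with $c=\delta^D(W)$. Conversely, any representation with $c>0$ gives the repair $W=U$. Corollary 1 therefore describes every distribution of instrument strength that a repair could produce, before $W$ is collected.

Consider the normal selection model of Heckman (1979). Here $D=1(V\le\theta_Z)$ with $\theta_0<\theta_1$, and $Z$ is independent of $(V,Y(0),Y(1))$. Each pair $(V,Y(d))$ is nondegenerate bivariate normal with correlation $\rho_d$.

**Proposition 2.** Let $P$ be the observed law of this model, and put $\rho^2=\max(\rho_0^2,\rho_1^2)$.

(i) If $\rho^2>0$, no repair has a first stage bounded away from zero. In particular, $P\notin\mathcal L_a$.

(ii) If $\rho^2>1/3$, every repair has $E\{\delta^D(W)^{-2}\}=\infty$. If $\rho^2<1/3$, this moment is finite for some repair.

By (i), any repair violates the positivity condition of WT's weighting and multiply robust estimators. Their efficient influence function contains the factor $1/\delta^D(W)$. So when $\rho^2>1/3$ it has infinite variance, provided $\operatorname{var}\{Y-\delta(W)D\mid Z,W\}$ is bounded away from zero. These conclusions concern A5.a only, since by Theorem 3(i) this law does not refute A5.b.

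## 5 Parameterization and testing with a binary outcome

### 5.1 Variation independent parameterizations

WT's parameterization keeps $\delta$ in $[-1,1]$, but it does not keep the fitted law inside the causal model. For example, it permits $\delta=0.5$, $E(D\mid Z=0)=0.8$ and $E(Y\mid Z=0)=0.1$. Those margins force the ATE to be at most $P(Y=D\mid Z=0)\le0.3$.

The models $\mathcal L_a$ and $\mathcal L_b$ can be parameterized exactly by repeated use of the odds product of Richardson et al. (2017). For $|e|<1$ let $I_e=(e^-,1-e^+)$, and let
$$\Lambda_e(p)=\log\frac{p(p+e)}{(1-p)(1-p-e)}.$$
This function increases from $I_e$ onto $\mathbb R$. For $m\in I_e$, $w\in(0,1)$ and $s\in\mathbb R$, let $S(e,m,w,s)$ be the solution $(r_0,r_1)\in I_e^2$ of
$$(1-w)r_0+wr_1=m,\qquad\Lambda_e(r_1)-\Lambda_e(r_0)=s.$$

Let $\Theta$ be the set of $(\delta,\delta^D,\lambda^Y,\lambda^D,s_0,s_1)\in(-1,1)^2\times\mathbb R^4$ with $\delta^D\ne0$, of either sign. Put
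$$\mu_d=\Lambda_\delta^{-1}(\lambda^Y)+\delta d,\qquad p_z^D=\Lambda_{\delta^D}^{-1}(\lambda^D)+\delta^Dz.$$
Writing $B(j;p)=p^j(1-p)^{1-j}$, define two laws:
$$\begin{aligned}\text{(a)}\quad p_{dz}(y)&=B(y;\mu_d)\,B(d;r_{yd}+\delta^Dz),&(r_{0d},r_{1d})&=S(\delta^D,p_0^D,\mu_d,s_d);\\ \text{(b)}\quad p_{dz}(y)&=B(d;p_z^D)\,B(y;r_{dz}+\delta d),&(r_{0z},r_{1z})&=S(\delta,\mu_0,p_z^D,s_z).\end{aligned}$$

**Theorem 5.** Map (a) is a diffeomorphism from $\Theta$ onto the laws with positive cells that satisfy (3) strictly, after relabelling $Z$ if necessary. Map (b) is a diffeomorphism from $\Theta$ onto the laws with positive cells and $\delta^D\neq 0$ that satisfy (4) strictly. Under the corresponding assumption, $\mu_d=E\{Y(d)\}$ and $\delta$ is the ATE.

Each of the six parameters can be given its own regression on $X$. The parameters $s_0$ and $s_1$ measure confounding, much like the selection bias functions of Robins and Rotnitzky (2004). Wang et al. (2021) give a counterpart for the monotone model.

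### 5.2 Testing with covariates

With covariates, (4) holds in almost every stratum exactly when, for all bounded $h\ge0$,
$$E[h(D,Z,X)\{1(Y=D)-\delta(X)\}]\ge0,\qquad E[h(D,Z,X)\{1(Y\ne D)+\delta(X)\}]\ge0.$$
Let $f(Z\mid X)$ be the instrument's conditional probability mass function. If $\delta^D(X)>0$, then (3) is likewise equivalent to
$$E\Big[h(D,Y,X)\,\frac{\{1-\delta^D(X)\}1(Z=D)-1(Z\ne D)}{f(Z\mid X)}\Big]\ge0.$$
These moments involve only functions that WT already model. When those working models are correct, a fixed $h$ gives a one-sided test by standard M-estimation. The disjunction "A5.a or A5.b" is rejected when both assumptions are rejected.

Some restriction on the dependence on $X$ is unavoidable. The next result uses a fine-partition argument of the kind given by Robins and Ritov (1997).

**Proposition 3.** Suppose a test based on $n$ independent observations has level $\alpha$ over all laws satisfying A1–A4, A5.a and A5.b given $X$. Then its power is at most $\alpha$ at every IV law under which $X$ is atomless.

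## 6 Two illustrations

**WT's simulation design.** That design specifies the margins of $D$ and $Y$ given $(Z,X,U)$. Suppose the two are drawn conditionally independently. As the covariate $X_2$ approaches 1, and in their labelling of $Z$,
$$\max_zp_{1z}(0)\approx0.372,\qquad\max_zp_{0z}(1)\approx0.168,\qquad\delta\to\tanh(0.6)\approx0.537.$$
The right side of (6) is then about 0.459. In these strata the Wald ratio is not the ATE of any IV model. This does not affect the simulation as a study of the statistical functional.

**Vitamin A and mortality.** In the trial analysed by Sommer and Zeger (1991), 74 of 11,588 control children died. In the supplemented arm, 34 of 2,419 untreated children and 12 of 9,675 treated children died.

No control child was treated, so both sides of (3) have the same mass when $d=0$. The inequality then forces equal mortality in the two untreated groups. The observed rates are 6.4 and 14.1 per thousand, with a two-sample $z$ statistic of 3.9, ignoring village clustering. By contrast, the Wald estimate of $-3.2$ per thousand satisfies (4). Without covariate adjustment, these data speak against A5.a and are compatible with A5.b.

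## 7 Discussion

WT's identification and robustness theorems are unaffected by these results. What changes is the standing of their assumptions. Each can be checked against the data, and the data can favour one over the other. Passing the checks does not establish either assumption, but by sharpness nothing else in the observed law can refute it.

Three matters remain open. We have no analogue of Theorem 4 for the distribution of $\tau$. We have characterized $\mathcal L_{\rm ind}$ only for binary and unrestricted outcomes. We have also not studied the optimal choice of the functions $h$ in Section 5.2.

## Appendix

### A Proof of Theorem 1

Under A5.a, $c=b$. Since $a_d+b\le1$, we have $a_d\le(1-b)(a_d+b)$. Substituting in (1) gives (3).

Conversely, assume (3). If $b=1$, take $U$ constant. Otherwise put $F_d=(P_{dd}-P_{d,1-d})/b$ and $G_d=P_{d,1-d}/(1-b)$. Then (3) is equivalent to $G_d\le F_d$. Also $F_d$ is a probability law, and $\|G_0\|+\|G_1\|=1$. We may therefore define a binary $U$ by
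$$P\{U=d,\ Y(d)\in\cdot\}=G_d,\qquad P\{U=1-d,\ Y(d)\in\cdot\}=F_d-G_d.$$
Set $\pi_z=bz+(1-b)U$. Then $c=b$, and the observed measures are $b\,1(z=d)F_d+(1-b)G_d=P_{dz}$. ∎

### B Proof of Theorem 2

**Part (i).** Here $I=[\delta^-,1-\delta^+]$, and (4) is equivalent to $E(Y-\delta D\mid D,Z)\in I$.

Under A5.b, (2) gives $\tau=\delta$. Hence $m(U)=E\{Y(0)\mid U\}$ lies in $I$. By A4, $E(Y-\delta D\mid D,Z)=E\{m(U)\mid D,Z\}$, which proves necessity.

Now assume (4). If $|\delta|=1$, then $Y=D$ or $Y=1-D$, and a constant $U$ suffices. Otherwise let $U$ take the two endpoints of $I$ as its values, with
$$E(U\mid D,Z)=E(Y-\delta D\mid D,Z).$$
By the definition of $\delta$, $E(U\mid Z)$ is constant. Since $U$ has two values, it is independent of $Z$. Given $(U,D,Z)$, draw $Y(d)$ as a Bernoulli variable with mean $U+\delta d$. This reproduces $P$ and satisfies A4 and A5.b.

**A four-type construction.** We use the standard decomposition into compliance types (see Huber et al., 2017). Suppose that $0\le A_d\le P_{d0}\wedge P_{d1}$ and $\|P_{10}-A_1\|=\|P_{01}-A_0\|$. Let $U$ be the compliance type, with the following unnormalized laws:

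| Type | $(\pi_0,\pi_1)$ | $Y(0)$ | $Y(1)$ |
|---|---|---|---|
| Always-taker | $(1,1)$ | free | $A_1$ |
| Never-taker | $(0,0)$ | $A_0$ | free |
| Complier | $(0,1)$ | $P_{00}-A_0$ | $P_{11}-A_1$ |
| Defier | $(1,0)$ | $P_{01}-A_0$ | $P_{10}-A_1$ |

The masses agree within rows and sum to one, so this is a representation of $P$. Conversely, every representation supplies such measures through
$$A_d=E(a_dF_d^U),\qquad P_{d,1-d}-A_d=E(c^-F_d^U).\tag{10}$$

**Part (iii).** Under A5.b, $T_0(F_0^U)=T_1(F_1^U)=(1,m(U))$ with $m(U)\in I$. The measures in (10) therefore satisfy $T_d(A_d)\in K_d$ and
$$T_1(P_{10}-A_1)=T_0(P_{01}-A_0).\tag{11}$$
This is the stated condition.

Conversely, the condition provides measures $A_d\le P_{d0}\wedge P_{d1}$ that satisfy (11) and $T_d(A_d)\in\mathcal C$. The definition of $\delta$ gives
$$T_1(P_{11})+T_0(P_{01})=T_1(P_{10})+T_0(P_{00}).$$
Hence also $T_1(P_{11}-A_1)=T_0(P_{00}-A_0)$. In the four-type construction, compliers and defiers thus have mean effect $\delta$. Because $T_d(A_d)\in\mathcal C$, each free law can be chosen on $\mathcal Y$ so that its type also has mean effect $\delta$.

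**Part (ii).** Now $I=\mathbb R$, so the intersection with $\mathcal C$ is vacuous. Each $K_d$ is convex, and it is compact by weak-* compactness of the densities $0\le dA/d(P_{d0}\wedge P_{d1})\le1$.

Identify a direction in the plane with an affine function $\ell$. The support function of $K_d$ in that direction is $\int\ell(y-\delta d)^+\,d(P_{d0}\wedge P_{d1})$. By separation, the condition in (iii) holds exactly when, for all $\ell$,
$$\int\ell(y-\delta)\,dP_{10}-\int\ell(y)\,dP_{01}\le\int\ell(y-\delta)^+\,d(P_{10}\wedge P_{11})+\int\ell(y)^-\,d(P_{00}\wedge P_{01}).$$
Substituting $P_{d0}\wedge P_{d1}=P_{d0}+P_{d1}-P_{d0}\vee P_{d1}$ and $\ell=\ell^+-\ell^-$ gives (5). ∎

### C Proof of Theorem 3

**Part (i).** Theorem 1 gives $\mathcal L_a\subseteq\mathcal L_{\rm mon}$. For $P\in\mathcal L_{\rm mon}$, the choice $A_d=P_{d,1-d}$ satisfies (11), so $P\in\mathcal L_b$. The inclusions $\mathcal L_b\subseteq\mathcal L_{\rm ind}\subseteq\mathcal L_{\rm cov}$ are immediate.

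Under independence, $E\tau=\delta$ and $E\{c^-(\tau-\delta)\}=0$. The measures in (10) then satisfy (11), so $\mathcal L_{\rm ind}\subseteq\mathcal L_b$.

Suppose next that $P\in\mathcal L_{\rm iv}$ and $\|P_{10}\|\ne\|P_{01}\|$. Then $\|A_1\|\ne\|A_0\|$, so one of the types with a free law has positive mass. Choose the mean of that law so that $E\tau=\delta$. By (2), $P\in\mathcal L_{\rm cov}$.

Three laws show that the inclusions are strict.

- Table 1 is in $\mathcal L_{\rm mon}\setminus\mathcal L_a$.
- Take two thirds compliers with $Y(0)=Y(1)=0$, and one third defiers with $Y(0)=Y(1)=1$. This law is in $\mathcal L_b\setminus\mathcal L_{\rm mon}$.
- Take one half compliers with $Y(d)=d$, one quarter defiers with $Y(d)=1-d$, and one quarter always-takers with $Y(1)=1$. This law is in $\mathcal L_{\rm cov}$ by the previous paragraph. It has $\delta=3$, and for $\ell(r)=-r$ the two sides of (5) are $5/2$ and $3/2$. So it is not in $\mathcal L_b$.

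**Part (ii), necessity.** Since $\delta=E\tau=1-P\{Y(1)=0\}-P\{Y(0)=1\}$, (6) follows from (1).

Put $t=Ec^-$, $u'=E\{c^-F_1^U(0)\}$ and $v'=E\{c^-F_0^U(1)\}$. Independence gives $u'+v'=E\{c^-(1-\tau)\}=(1-\delta)t$. By (1),
$$u'\ge u,\qquad v'\ge v,\qquad p_{10}(1)\ge t-u',\qquad p_{01}(0)\ge t-v'.$$
Multiplying the last two inequalities by $1-\delta$ gives (7).

**Part (ii), sufficiency.** If $\delta=1$, then (6) forces $Y=D$, and A5.b holds. Otherwise set
$$t=\frac{u+v}{1-\delta},\qquad u^*=\{p_{11}(0)-p_{10}(0)\}^+,\qquad v^*=\{p_{00}(1)-p_{01}(1)\}^+.$$
Comparing $E(D-Y\mid Z)$ between the two arms gives $u^*+v^*-u-v=(1-\delta)b$.

Call a unit *helped* if $Y(d)=d$, and *unaffected* if $Y(0)=Y(1)$. Assign the following masses:

| | Helped | Unaffected, $Y=0$ | Unaffected, $Y=1$ | Total |
|---|---|---|---|---|
| Defiers | $\delta t$ | $u$ | $v$ | $t$ |
| Compliers | $\delta(b+t)$ | $u^*$ | $v^*$ | $b+t$ |

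For always-takers and never-takers put
$$A_1(0)=p_{10}(0)-u,\quad A_1(1)=p_{10}(1)-(t-u),\quad A_0(1)=p_{01}(1)-v,\quad A_0(0)=p_{01}(0)-(t-v).$$
These numbers are nonnegative, by (7) and the definitions of $u$ and $v$. The assignments reproduce $P$.

The always-takers and never-takers have total mass $1-b-2t$. By (6),
$$A_1(0)+A_0(1)=\max_zp_{1z}(0)+\max_zp_{0z}(1)-(u+v+u^*+v^*)\le(1-\delta)(1-b-2t).$$
So at least a fraction $\delta$ of them have $Y=D$. Declare exactly a fraction $\delta$ to be helped, choosing among those with $Y=D$, and declare the rest unaffected.

Let $U$ consist of the compliance type and both potential outcomes. Then $\tau$ is Bernoulli with mean $\delta$ given each value of $c$, so the two are independent. ∎

### D Proof of Proposition 1

Using three cell probabilities from each arm as coordinates, the total volume is $1/36$.

**The IV model.** The instrumental inequality fails when one of the four sums $p_{d0}(y)+p_{d1}(1-y)$ exceeds 1. The sums total 2, so these events are disjoint. Each involves two independent Beta$(1,3)$ variables and has probability $\int_0^13(1-p)^2p^3\,dp=1/20$. This gives $4/5$.

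**Monotonicity and A5.a.** For $b>0$, use as coordinates the four numbers $p_{d,1-d}(y)$, which sum to $1-b$, together with $bF_0(1)$ and $bF_1(1)$. The Jacobian is 1.

Monotonicity requires $F_d(1)\in[0,1]$, so its volume is $\int_0^1b^2(1-b)^3/6\,db=1/360$. Allowing both signs gives probability $1/5$.

The condition $G_d\le F_d$ of Appendix A confines $F_d(1)$ to an interval of length $1-\|G_d\|$. Given $b$, the variable $\|G_1\|=1-\|G_0\|$ is Beta$(2,2)$. So A5.a retains the fraction $E(\|G_0\|\,\|G_1\|)=1/5$ of the monotone laws, which gives $1/25$.

**A5.b.** Take $0<\delta<1$, and use the binary $U\in\{0,1-\delta\}$ of Appendix B, with $\beta=P(U=1-\delta)$. Up to null sets, the laws correspond bijectively to $(\delta,\beta)$ and the four values $\pi_z(U)$, each ranging over $(0,1)$. Explicitly,
$$p_{1z}(0)=(1-\delta)(1-\beta)\pi_z(0),\qquad p_{1z}(1)=\delta(1-\beta)\pi_z(0)+\beta\pi_z(1-\delta),$$
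$$E(Y\mid Z=z)=\delta E(D\mid Z=z)+(1-\delta)\beta.$$
The Jacobian is $(1-\delta)^3\beta^2(1-\beta)^2|\delta^D|$.

When the four treatment probabilities are uniform, $\delta^D=\beta S_1+(1-\beta)S_2$, with $S_1,S_2$ independent and triangular on $[-1,1]$. For $|x|\le p$, direct integration gives $E|pS_1+x|=p/3+x^2/p-|x|^3/(3p^2)$. Also $ES_2^2=1/6$ and $E|S_2|^3=1/10$. Therefore
$$\int_0^1\beta^2(1-\beta)^2E|\delta^D|\,d\beta=2\int_0^{1/2}\Big\{\frac{(1-q)^3q^2}{3}+\frac{(1-q)q^4}{6}-\frac{q^5}{30}\Big\}dq=\frac1{120}.$$
Allowing both signs of $\delta$, the probability is $36\times2\times\frac14\times\frac1{120}=\frac3{20}$. ∎

### E Proof of Theorem 4

We use two classical results.

*Blackwell (1953).* Let $(\lambda_0,\lambda_1)$ and $(\lambda_0',\lambda_1')$ be pairs of finite measures on standard Borel spaces, with $\|\lambda_i\|=\|\lambda_i'\|$. Suppose $\|(\lambda_0-s\lambda_1)^+\|\ge\|(\lambda_0'-s\lambda_1')^+\|$ for all $s\ge0$. Then one Markov kernel carries $\lambda_i$ to $\lambda_i'$ for both $i$.

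*Strassen (1965).* Let $\gamma$ and $\iota$ be finite measures on $[0,\infty)$ with equal mass and finite first moments. Suppose $\int(s-o)^+\,d\iota\ge\int(s-o)^+\,d\gamma$ for all $s\ge0$. Then some Markov kernel carries $\gamma$ to $\iota$ and has mean at most $o$ at $\gamma$-almost every $o$.

**Necessity.** Clearly $t_+-t_-=Ec=b$. Put $e_d^+=E(a_d;\,c\ge0)$ and $e_d^-=E(a_d;\,c<0)$. Then (8) follows from (1) and $a_0+a_1=1-|c|$.

Mixing cannot increase the mass of a positive part, so (1) gives
$$H_d^+(k)\le E\{a_d+c^--(1-k)(a_d+c^+)\}^+=t_-+ke_d^-+E\big[\{ka_d-(1-k)c\}^+;\,c\ge0\big].\tag{12}$$
For $x,y,s\ge0$ we have $(x-s)^++(y-s)^+\le(x+y-s)^+$. On $\{c\ge0\}$ this yields
$$\sum_d\{ka_d-(1-k)c\}^+\le\{k(1-c)-(1-k)c\}^+=(k-c)^+.$$
Combined with (12), this proves (9) for the upper sign. Exchanging the instrument labels in the argument proves it for the lower sign.

**Sufficiency, step 1: splitting $\nu$.** Let $R_d(k)=\{H_d^+(k)-t_--ke_d^-\}^+$. This function is convex, Lipschitz and nonnegative. It vanishes at $k=0$ by (9), and $R_d(1)=e_d^+$ by (8). Hence $R_d(k)=\int(k-c)^+\,d\gamma_d$ for a finite measure $\gamma_d$ on $[0,1)$.

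For a finite measure $\mu$ on $[0,1]$, let $\tilde\mu$ be the image of $(1-c)\mu(dc)$ under $o=c/(1-c)$. It has a finite first moment, and for $k<1$,
$$\int(k-c)^+\,d\mu=(1-k)\int\Big(\frac{k}{1-k}-o\Big)^+d\tilde\mu.$$
By (8) and (9), Strassen's theorem applies with $\gamma=\tilde\gamma_0+\tilde\gamma_1$ and $\iota=\tilde\nu_+$.

Apply its kernel to $\tilde\gamma_0$ and $\tilde\gamma_1$ separately and transform back. Assign any atom of $\nu_+$ at 1 to either part. This gives $\nu_+=\nu_{+,0}+\nu_{+,1}$. Preservation of mass and Jensen's inequality give
$$\int(1-c)\,d\nu_{+,d}=e_d^+,\qquad\int(k-c)^+\,d\nu_{+,d}\ge H_d^+(k)-t_--ke_d^-.\tag{13}$$
Split $\nu_-$ in the same way. The required endpoint identity is $H_d^-(1)-t_+-e_d^+=e_d^-$, which follows from (8) and $t_+-t_-=b$.

**Step 2: the treatment mechanism.** Let $U=(c,j)$, where $c\sim\nu$ and $j\in\{0,1\}$ records the part of the split. Put $a_j=1-|c|$ and $a_{1-j}=0$. Equivalently, $\pi_0=a_1+c^-$ and $\pi_1=a_1+c^+$.

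Fix $d$. Let $\lambda_0$ and $\lambda_1$ have densities $a_d+c^-$ and $a_d+c^+$ with respect to the law of $U$. By (8) and (13), their masses are $\|P_{d,1-d}\|$ and $\|P_{dd}\|$. The equality in (12), together with (13), gives
$$\|\{\lambda_0-(1-k)\lambda_1\}^+\|=t_-+ke_d^-+\int(k-c)^+\,d\nu_{+,d}\ge H_d^+(k).$$
In the same way, $\|\{\lambda_1-(1-k)\lambda_0\}^+\|\ge H_d^-(k)$.

**Step 3: the outcomes.** The first of these inequalities is Blackwell's condition for $s\le1$, with $(\lambda_0',\lambda_1')=(P_{d,1-d},P_{dd})$. The second gives the condition for $s>1$, because
$$\|(\lambda_0-s\lambda_1)^+\|=\|\lambda_0\|-s\|\lambda_1\|+s\|(\lambda_1-\lambda_0/s)^+\|.$$
The resulting kernel is a family $F_d^U$ satisfying (1).

It remains to make $Y(d)$ integrable. On $\{j=d\}$, treatment $d$ has probability one under some instrument value, so this part is integrable. On each of $\{j\ne d,\,c\ge0\}$ and $\{j\ne d,\,c<0\}$, replace $F_d^U$ by its $|c|$-weighted average over that set. If the total weight is zero, use any point mass in $\mathcal Y$. This leaves (1) unchanged, and each average is dominated by a multiple of an observed measure. ∎

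### F Proofs of Corollary 1 and Proposition 2

**Corollary 1.** For $\nu$ on $[0,1]$ with mean $b$, (8) forces $e_d^-=0$ and $e_d^+=\|P_{d,1-d}\|$. On $\mathcal L_{\rm mon}$ we have $H_d^-(k)=b+ke_d^+$, so (9) holds automatically for the lower sign. For the upper sign it reads $\int(k-c)^+\,d\nu\ge H(k)$. Jensen's inequality also gives $\int(k-c)^+\,d\nu\ge k-b$.

The function $\max\{H(k),k-b\}$ is convex and nondecreasing. It vanishes at 0 and equals $1-b$ at 1. Its left slope at 1 is at most 1, because it dominates $k-b$ with equality there. It therefore defines a law $\nu^*$ on $[0,1]$ with mean $b$. Among laws with the same mean, comparison of the functions $k\mapsto\int(k-c)^+\,d\nu$ is equivalent to convex order. ∎

**Proposition 2.** Put $g_d=1-dP_{d,1-d}/dP_{dd}$, so that $H(k)=\sum_d\int(k-g_d)^+\,dP_{dd}$. On $[0,b)$, the law $\nu^*$ is then the sum of the images of $P_{dd}$ under $g_d$.

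Standardize $Y(d)$, changing its sign if necessary, and let $\Phi$ be the standard normal distribution function. Relative to the standard normal law, $P_{d,1-d}$ and $P_{dd}$ have densities $\Phi(\alpha+\beta y)$ and $\Phi(\alpha'+\beta y)$. Here $\alpha<\alpha'$ and $\beta=|\rho_d|/(1-\rho_d^2)^{1/2}$.

Thus $g_d$ is positive and continuous, and it is constant if $\beta=0$. If $\beta>0$, then $g_d(y)\to1$ as $y\to-\infty$, while $\log g_d(y)\sim-\beta^2y^2/2$ as $y\to\infty$. In that case $H(k)>0$ for every $k>0$, which proves (i).

The same asymptotics show that $\int g_d^{-2}\,dP_{dd}$ is finite for $\beta^2<1/2$ and infinite for $\beta^2>1/2$. The threshold corresponds to $\rho_d^2=1/3$. By Corollary 1, $\nu^*$ is attainable and minimizes $\int c^{-2}\,d\nu$. It has no mass at zero, so (ii) follows. ∎

### G Proof of Theorem 5

For fixed $(e,w,s)$, the map $x\mapsto(1-w)\Lambda_e^{-1}(x)+w\Lambda_e^{-1}(x+s)$ has positive derivative and range $I_e$. So $S$ is well defined, and it is smooth by the implicit function theorem. Both maps in the theorem are therefore smooth. Summing over $y$ shows that each defines a law with $E(D\mid Z=z)=p_z^D$. It remains to exhibit smooth inverses.

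**Map (a).** The formulas force
$$B(y;\mu_d)=F_d(y),\qquad B(d;r_{yd}+\delta^Dz)=\frac{p_{dz}(y)}{F_d(y)},\qquad\text{where}\quad F_d(y)=\frac{p_{dd}(y)-p_{d,1-d}(y)}{\delta^D}.$$
These equations have a solution with $\mu_d\in(0,1)$ and $r_{yd}\in I_{\delta^D}$ exactly when $0<p_{dz}(y)<F_d(y)$ for all $d,z,y$. That condition is positivity together with the strict form of (3). The solution automatically satisfies $\sum_yF_d(y)r_{yd}=p_0^D$.

**Map (b).** The formulas give $E(Y-\delta D\mid Z=z)=\mu_0$ for both $z$. So $\delta$ must be the Wald ratio, and $r_{dz}=E(Y\mid D=d,Z=z)-\delta d$. Among laws with positive cells, these four numbers lie in $I_\delta$ exactly when (4) is strict. Their weighted mean is the same in both arms, by the definition of $\delta$.

In both cases the remaining parameters are recovered smoothly by applying $\Lambda$. Finally, $\mu_d=E\{Y(d)\}$ follows from (1) under A5.a, and from $E(Y-\delta D\mid Z)=E\{Y(0)\}$ under A5.b. ∎

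### H Proof of Proposition 3

Take a representation of the law, and write $U$ as a function of $(X,V)$, with $V$ uniform and independent of $(X,Z)$. Change $\pi_1$ by at most $\epsilon$ so that $\pi_1\ne\pi_0$ everywhere. This changes the law of the sample by at most $n\epsilon$ in total variation.

Partition the covariate space into $J$ cells of probability $1/J$. Draw independent uniform variables $V_1,\dots,V_J$, and let $Q$ be the random law obtained by fixing $V=V_j$ throughout cell $j$. Under each $Q$, the confounder is a function of $X$. All the assumptions then hold, so the test rejects with probability at most $\alpha$.

The average of $Q^n$ agrees with the perturbed sample law on the event that no two observations share a cell. That event fails with probability at most $n^2/J$. The power is therefore at most $\alpha+n\epsilon+n^2/J$. Let $J\to\infty$ and $\epsilon\to0$. ∎

## References

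Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *J. Am. Statist. Ass.* 92, 1171–1176.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

Chen, S., Zhang, P. and Cui, Y. (2026). Double machine learning of continuous treatment effects with additive instrumental variables. arXiv:2601.01471.

Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *J. Am. Statist. Ass.* 116, 162–173.

de Chaisemartin, C. (2017). Tolerating defiance? Local average treatment effects without monotonicity. *Quant. Econ.* 8, 367–396.

Hartwig, F. P., Wang, L., Davey Smith, G. and Davies, N. M. (2023). Average causal effect estimation via instrumental variables: the no simultaneous heterogeneity assumption. *Epidemiology* 34, 325–332.

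Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47, 153–161.

Huber, M., Laffers, L. and Mellace, G. (2017). Sharp IV bounds on average treatment effects on the treated and other populations under endogeneity and noncompliance. *J. Appl. Econometr.* 32, 56–79.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83, 2043–2063.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *J. Econometr.* 225, 231–253.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *Am. Econ. Rev.* 80, 319–323.

Miranda, R. E. (2026). On the falsification of instrumental variable models for heterogeneous treatment effects. arXiv:2601.14464.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Proc. 11th Conf. Uncertainty in Artificial Intelligence*, 435–443.

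Richardson, T. S., Robins, J. M. and Wang, L. (2017). On modeling and estimation for the relative risk and risk difference. *J. Am. Statist. Ass.* 112, 1121–1130.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16, 285–319.

Robins, J. M. and Rotnitzky, A. (2004). Estimation of treatment effects in randomised trials with non-compliance and a dichotomous outcome using structural mean models. *Biometrika* 91, 763–783.

Small, D. S., Tan, Z., Ramsahai, R. R., Lorch, S. A. and Brookhart, M. A. (2017). Instrumental variable estimation with a stochastic monotonicity assumption. *Statist. Sci.* 32, 561–579.

Sommer, A. and Zeger, S. L. (1991). On estimating efficacy from clinical trials. *Statist. Med.* 10, 45–52.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

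Swanson, S. A., Hernán, M. A., Miller, M., Robins, J. M. and Richardson, T. S. (2018). Partial identification of the average treatment effect using instrumental variables. *J. Am. Statist. Ass.* 113, 933–947.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Statist. Soc.* B 80, 531–550.

Wang, L., Tchetgen Tchetgen, E., Martinussen, T. and Vansteelandt, S. (2023). Instrumental variable estimation of the causal hazard ratio. *Biometrics* 79, 539–550.

Wang, L., Zhang, Y., Richardson, T. S. and Robins, J. M. (2021). Estimation of local treatment effects under the binary instrumental variable model. *Biometrika* 108, 881–894.
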